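# The Maximum Likelihood Set for Samples That Are Not Identically Distributed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Likelihood Set (MLS) of Jedynak and Khudanpur consists of the probability mass functions on $k$ values under which the observed counts are the most probable ones. For i.i.d. samples, it is determined by comparing these counts with those obtained by changing one observation. We drop the assumption of identical distribution: the observations are independent, and each is drawn from its own known reweighting of the unknown mass function. We prove that changing at most $20(k-1)$ observations determines the MLS, for all weights and sample sizes, and that for $k\ge4$ changing $k-2$ can be necessary. In logarithmic coordinates, the MLS is a polyhedron with $2^{\Theta(k)}$ facets in the worst case. One change still suffices for a class of hierarchical weights that includes the i.i.d. case. The main step is a multivariate form of Darroch's rule: every mode of the counts of independent $k$-valued variables is within $\ell_1$ distance $20(k-1)$ of the mean. This order is optimal. For dependent samples whose counts have a strongly Rayleigh law, we prove both upper bounds with $2\lfloor k^2/4\rfloor$ in place of $20(k-1)$.

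## 1 Introduction

Let $p$ be an unknown probability mass function (pmf) on $[k]=\{1,\dots,k\}$, with $k\ge2$. We observe independent variables $X_1,\dots,X_n$ with laws

$$
\Pr(X_t=i)=P_{ti}=\frac{w_{ti}\,p_i}{\sum_l w_{tl}\,p_l}, \tag{1}
$$

where the weights $w_{ti}\ge0$ are known. Only pmfs that make all denominators positive are considered. This is the biased sampling model (Vardi, 1985). It covers truncated data, paired comparisons, and words drawn from a vocabulary that depends on the context. Every family of independent $[k]$-valued variables has the form (1).

The counts $N_i=\#\{t:X_t=i\}$ are sufficient for $p$. Jedynak and Khudanpur (2005), working with equal weights, proposed to retain the pmfs under which no other counts are more probable than the observed ones. Their main result describes this set by $k(k-1)$ inequalities. For general weights, the definition involves about $n^{k-1}$ inequalities when $k$ is fixed. We show that the number needed is still bounded independently of $n$, and we find the order of the range of comparisons required.

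### 1.1 Identically Distributed Samples

Suppose that all weights are equal and that the observed counts are $m$. Proposition 1 of Jedynak and Khudanpur (2005) states that $p$ is in the MLS if and only if

$$
m_jp_i\le(m_i+1)p_j\qquad\text{for all } i\ne j. \tag{2}
$$

Their Proposition 2 deduces that $\|np-m\|_1\le2(k-1)$, and hence that the MLS is consistent.

As a criterion for the multinomial mode, (2) is classical; see Moran's problem in Feller (1968, Chapter VI) and Finucan (1964). Elezović (2026) gives a recent account with sharp coordinatewise bounds. All these results rely on the multinomial probability being a product of log-concave functions of the individual counts. Under (1) the probability is a permanent (Bapat, 1988), and there is in general no such factorization.

### 1.2 Darroch's Rule

For $k=2$, the count $N_1$ is a sum of independent Bernoulli variables. Its law is log-concave, and Darroch (1964) proved that its modes are within one of its mean; see also Pitman (1997). Propositions 2 and 3 below extend this rule to every $k$. We know of no earlier bound of this kind for general $k$ that is uniform in the number and the laws of the summands.

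### 1.3 Stable Polynomials and Local Search

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. A law with a stable generating polynomial is *strongly Rayleigh* (Borcea, Brändén and Liggett, 2009). The law of $N$ under (1) is an example.

In three variables, the coefficients of homogeneous stable polynomials satisfy rhombus inequalities, which give concavity of their logarithms (Fisk, 2006). Related results appear in Speyer (2005) and Bathija, Rohatgi and Soskin (2026). In more variables, a local maximum need not be global. For strongly Rayleigh laws on $n$-element subsets, Anari and Vuong (2021) show that local search finds the maximum up to a factor $n^{O(n)}$. Our results concern exact maxima, with a search radius that does not depend on $n$.

## 2 The Maximum Likelihood Set

A *count vector* is an element of $\mathbb Z_{\ge0}^k$ with sum $n$. We write $e_i$ for the unit vectors and $\alpha(A)=\sum_{i\in A}\alpha_i$. The number of observations that must be changed to turn $m$ into $\alpha$ is

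$$
d(\alpha,m)=\tfrac12\|\alpha-m\|_1 .
$$

Let $c_p$ be the law of $N$ and $\mu(p)$ its mean. Then $c_p(\alpha)$ is proportional to $W_\alpha p^\alpha$, where $W_\alpha$ is the coefficient of $x^\alpha$ in $\prod_t\sum_iw_{ti}x_i$. For observed counts $m$ with $W_m>0$, define

$$
\mathcal M(m)=\{p: c_p(m)\ge c_p(\alpha)\text{ for all }\alpha\},
$$

$$
\mathcal M_r(m)=\{p: c_p(m)>0,\ \ c_p(m)\ge c_p(\alpha)\text{ whenever }d(\alpha,m)\le r\}.
$$

The first set is the MLS. For positive $p$, each comparison is a linear inequality in $\log p$. The characterization (2) says that $\mathcal M=\mathcal M_1$ for equal weights.

### 2.1 Characterization of the Maximum Likelihood Set

A family of sets is *laminar* if any two of its members are nested or disjoint. Call $w$ *hierarchical* if there are a set $C\subseteq[k]$ and a laminar family $\mathcal L$, each member of which lies in $C$ or in its complement, such that every row of $w$ is of one of two kinds:

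- the indicator of a member of $\mathcal L$;
- constant on $C$ and constant on its complement.

Equal weights are hierarchical. So are nested truncations, and arbitrary biases between two classes of values.

**Proposition 1.**

*(a) For all $n$, $w$ and $m$,*

$$
\mathcal M(m)=\mathcal M_r(m),\qquad r=\min\{20(k-1),\ 2\lfloor k^2/4\rfloor\}. \tag{3}
$$

*In the coordinates $\log p$, the positive pmfs in the MLS form a polyhedron defined by at most $223^k$ inequalities.*

*(b) For every $k\ge4$ and $n\ge k-1$, there are positive weights and counts $m$ such that $\mathcal M_{k-3}(m)\ne\mathcal M(m)$ and this polyhedron has at least $2^{k-2}-k+1$ facets.*

*(c) If $w$ is hierarchical, then $\mathcal M(m)=\mathcal M_1(m)$.*

For $k\ge4$, the smallest radius valid for all weights thus lies between $k-2$ and $20(k-1)$. Part (c) contains the original characterization. Part (b) is proved next, and the other parts in the Appendix.

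### 2.2 Motivating Examples

**Example 1: distant comparisons are needed.** Let $s=k-2\ge2$ and $n=k-1$. Take the weights whose polynomial is

$$
(x_{k-1}+x_1+\dots+x_s)\prod_{t=1}^s(x_k+x_t),
$$

and let $m=e_{k-1}+se_k$. Put $y=p_k/p_{k-1}$, $z_t=p_t/p_k$ and $z^U=\prod_{t\in U}z_t$. The nonzero ratios $c_p(\alpha)/c_p(m)$ with $\alpha\ne m$ are

$$
z^U,\qquad y\,z_t\,z^U\quad(t\in U),\qquad |U|\,y\,z^U,
$$

where $U$ ranges over the nonempty subsets of $[s]$. The last ratio belongs to $\alpha^U=\sum_{t\in U}e_t+(s+1-|U|)e_k$, which has $d(\alpha^U,m)=|U|$.

Fix $T\subseteq[s]$ with $|T|\ge2$. Choose $y=1/(|T|-\frac12)$, with $z_t=1-\varepsilon$ on $T$ and $z_t=\varepsilon$ elsewhere. For small $\varepsilon$, the ratio for $\alpha^T$ exceeds one and all the others are below one. So the comparison with $\alpha^T$ cannot be omitted.

Taking $y=1$ and all $z_t$ small shows that the polyhedron has interior points. Each of the $2^s-s-1$ sets $T$ therefore gives a facet, and $T=[s]$ gives a point of $\mathcal M_{k-3}\setminus\mathcal M$.

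For larger $n$, add observations that can only take the value $k$. The argument uses finitely many strict inequalities, so it survives when the zero weights are made small and positive. This proves Proposition 1(b).

**Example 2: modes far from the mean.** Split $[k]$ into nonempty sets $A$ and $B$. For every $(i,j)\in A\times B$, take $L$ observations with weight one on $i$ and $j$ and zero elsewhere. Let $p_i/p_j=\lambda/L$ for all such pairs, and let $m$ be the counts when every observation falls in $B$. Then

$$
\mu(A)-m(A)=|A||B|\,\frac{\lambda L}{L+\lambda}. \tag{4}
$$

The only possible neighbors of $m$ are the vectors $m+e_i-e_j$ with $i\in A$ and $j\in B$. Each has probability $\lambda c_p(m)$, so $p\in\mathcal M_1(m)$ when $\lambda=1$.

Now let $|A|=|B|=a$ and $\lambda=\gamma/a$, with $0<\gamma<e$. Consider a possible $\alpha$ with $\alpha(A)=T\ge1$. Sum over the tables with row sums $\alpha_i$ and column sums $m_j-\alpha_j$, using $\binom Ly\le L^y/y!$. This gives

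$$
\frac{c_p(\alpha)}{c_p(m)}\le\frac{\lambda^T\,T!}{\prod_{i\in A}\alpha_i!\,\prod_{j\in B}(m_j-\alpha_j)!}.
$$

The numerator is at most $(\gamma T/a)^T$, so the ratio is at most one for $T\le a/\gamma$. By $r!\ge r^{r/2}$ and the convexity of $r\log r$, the denominator is at least $(T/a)^T$. Since $T!\le e\sqrt T(T/e)^T$, the ratio is also at most $e\sqrt T(\gamma/e)^T$.

For large $a$, these two bounds show that $m$ is a mode, whatever $L$ is. By (4), $\|\mu-m\|_1\to\gamma k$ as $L\to\infty$.

### 2.3 Properties of the Maximum Likelihood Set

**Proposition 2.** *Let $N$ be the counts of finitely many independent $[k]$-valued variables. Every mode $m$ of $N$ satisfies*

$$
\|\mathbb EN-m\|_1\le20(k-1). \tag{5}
$$

*Equivalently, $\|\mu(p)-m\|_1\le20(k-1)$ for all weights and all $p\in\mathcal M(m)$.*

*If $1\le w_{ti}\le K$ for all $t,i$, then every $p\in\mathcal M(m)$ and every pmf $q$ satisfy*

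$$
\|p-q\|_1\le\frac Kn\Big(20(k-1)+\|m-\mu(q)\|_1\Big). \tag{6}
$$

*In that case the MLS has $\ell_1$ diameter at most $40K(k-1)/n$. If the sample is generated by $q$, with $k$ and $K$ fixed, then almost surely the elements of the MLS converge uniformly to $q$ as $n\to\infty$.*

By Example 2, the right side of (5) cannot be replaced by $\gamma k$ for any $\gamma<e$. So the i.i.d. bound $2(k-1)$ is false for general weights, although its order remains correct.

One property of the i.i.d. case is lost. In Example 2, take $|A|=|B|=L=2$ and $p=(1,1,3,3)/8$. The mean is $(1,1,3,3)$, so $p$ is the maximum likelihood estimate for these counts. They are only $8/9$ as probable as $(0,0,4,4)$. Hence the MLS need not contain the maximum likelihood estimate.

## 3 Neighboring Counts and Dependent Samples

The next result describes how much the comparisons with neighbors imply on their own. It does not require independence. It applies, for instance, to sampling without replacement and to the counts by category of a determinantal process with a fixed number of points.

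**Proposition 3.** *Let $c$ be a strongly Rayleigh law on count vectors, with mean $\mu$, and let $c(m)>0$.*

*(a) Let $A$ be a nonempty proper subset of $[k]$. If $c(m+e_i-e_j)\le c(m)$ for all $i\in A$ and $j\notin A$, then*

$$
\mu(A)-m(A)\le|A|\,(k-|A|). \tag{7}
$$

*In particular, if no neighbor of $m$ is more probable than $m$, then $\|\mu-m\|_1\le2\lfloor k^2/4\rfloor$.*

*(b) The vector $m$ is a mode if and only if $c(m)\ge c(\alpha)$ whenever $d(\alpha,m)\le2\lfloor k^2/4\rfloor$.*

Example 2 with $\lambda=1$ and $L\to\infty$ shows that (7) is sharp for every $k$ and every $A$, already for independent observations. For such observations, the worst distance to the mean is therefore quadratic in $k$ for local modes and linear for global ones.

**Corollary 4.** *If $1\le w_{ti}\le K$ for all $t,i$, then $\mathcal M_1(m)$ is nonempty. Its elements satisfy (6) with $2\lfloor k^2/4\rfloor$ in place of $20(k-1)$.*

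## 4 Conclusion

For independent samples with arbitrary known biases, the MLS is determined by changing $O(k)$ observations, and the expected counts under each of its elements are within $O(k)$ of the observed ones. Both orders are optimal, and neither bound involves the sample size or the weights.

We have not found the best constants in (3) and (5). We do not know whether the linear bounds hold for all strongly Rayleigh laws, nor whether the MLS is nonempty for all positive weights. Corollary 4 settles the latter question only for $\mathcal M_1$, and hence for the MLS when the positive weights are hierarchical.

## A Appendix

Logarithms are natural. We use two standard facts.

**(S1)** Differentiating a stable polynomial, rescaling variables by positive numbers, identifying variables, or setting a variable to a real value gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4). Hence so does extracting the coefficient of a power of one variable. Products of nonzero linear forms with nonnegative coefficients are stable. A real stable polynomial in one variable has only real zeros.

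**(S2)** Let $G(x,y)$ be real and stable, and let $y_0$ be real. Put $u=G(\cdot,y_0)$ and $v=\partial_yG(\cdot,y_0)$. If $u\ne0$ and $\deg v\le\deg u$, then

$$
\frac{v(x)}{u(x)}=\text{const}+\sum_\lambda\frac{\omega_\lambda}{x+\lambda},\qquad\omega_\lambda\ge0,
$$

where $-\lambda$ ranges over the distinct zeros of $u$.

To see (S2), fix $x$ with $\operatorname{Im}x>0$. The zeros $\zeta$ of $G(x,\cdot)$ have $\operatorname{Im}\zeta\le0$, so $v/u=\sum_\zeta(y_0-\zeta)^{-1}$ has nonpositive imaginary part. A real rational function with this property has only simple real poles, with positive residues.

The first lemma is equivalent to a cubic inequality of Hillion and Johnson (2016, Theorem A2 and Corollary A3). The second is the rhombus inequality (Fisk, 2006). We include short proofs.

**Lemma 1.** *Let $\sum_ab_ax^a=\prod_{s=1}^D(1+\lambda_sx)$ with all $\lambda_s>0$. Put $R_a=b_{a+1}/b_a$ for $0\le a<D$, and $R_a=0$ for $a\ge D$. Then $(R_a)$ is convex and nonincreasing.*

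*Proof.* A convex sequence that is eventually zero is nonincreasing. We prove convexity by induction on $D$, the case $D=0$ being trivial.

Multiplication by $1+\lambda x$ gives the new ratios $R'_0=R_0+\lambda$ and

$$
R'_a=\Phi(R_{a-1},R_a)\quad(a\ge1),\qquad\Phi(x,y)=\frac{x(y+\lambda)}{x+\lambda}.
$$

Fix $a\ge1$, and put $x=R_{a-1}$ and $\Delta=R_{a-1}-R_a\ge0$. The function

$$
\varphi(\xi)=\Phi(\xi,\xi-\Delta)=\xi-\frac{\Delta\xi}{\xi+\lambda}
$$

is convex on $\xi\ge0$, and $R'_a=\varphi(x)$.

Since $R_{a+1}\ge R_a-\Delta$, we have $R'_{a+1}\ge\varphi(x-\Delta)$. We also have $R'_{a-1}\ge\varphi(x+\Delta)$. For $a\ge2$ this follows from $R_{a-2}\ge x+\Delta$, and for $a=1$ from $R_0+\lambda\ge\Phi(x+\Delta,R_0)$. Thus $R'_{a-1}+R'_{a+1}\ge2R'_a$. □

**Lemma 2.** *Let $h$ be the coefficient array of a homogeneous stable polynomial, all of whose coefficients are positive. For $i,l\ne j$ and $\delta\ge0$ of the appropriate sum,*

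$$
h(\delta+2e_j)\,h(\delta+e_i+e_l)\le h(\delta+e_j+e_i)\,h(\delta+e_j+e_l).
$$

*Proof.* Fix the exponents of all other variables by (S1), and set $x_l=1$ and $x_j=x$. If $i=l$, the claim is the log-concavity given by Lemma 1.

Otherwise, let $u(x)$ and $v(x)$ be the coefficients of $x_i^{\delta_i}$ and $x_i^{\delta_i+1}$. With $b=\delta_j+1$, the claim reads $u_{b+1}v_{b-1}\le u_bv_b$.

Apply (S2) to the $\delta_i$-th derivative in $x_i$, at $x_i=0$. Since $\deg v<\deg u$, the polynomial $v$ is a nonnegative combination of polynomials $\eta=u/(x+\lambda)$ with $\lambda>0$. For each of these, $u_b=\eta_{b-1}+\lambda\eta_b$. Lemma 1 then gives

$$
u_b\eta_b-u_{b+1}\eta_{b-1}=\lambda(\eta_b^2-\eta_{b-1}\eta_{b+1})\ge0.\qquad□
$$

The *tilts* of a law $c$ are the laws proportional to $c(\alpha)e^{\theta\cdot\alpha}$, for $\theta\in\mathbb R^k$. Tilting preserves the class of counts of independent variables and the class of strongly Rayleigh laws.

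**Lemma 3.** *Let $c$ be a law on count vectors and $b$ a positive integer. Suppose that every mode of every tilt of $c$ is within $\ell_1$ distance $b$ of the mean of that tilt. If $c(m)>0$ and $m$ is not a mode, then $c(\alpha)>c(m)$ for some $\alpha$ with $d(\alpha,m)\le b$.*

*Proof.* Consider the convex function

$$
\theta\mapsto\log\sum_\alpha c(\alpha)e^{\theta\cdot(\alpha-m)}+(b+1)\|\theta\|_\infty .
$$

Its first term is at least $\log c(m)$, so it has a minimizer $\theta$. Let $\mu^\theta$ be the mean of the corresponding tilt. The subgradient condition gives

$$
\|m-\mu^\theta\|_1\le b+1,\qquad\theta\cdot(m-\mu^\theta)=(b+1)\|\theta\|_\infty .
$$

Let $\alpha$ be a mode of this tilt. Then $\|\alpha-m\|_1\le2b+1$, so the integer $d(\alpha,m)$ is at most $b$. Moreover $\theta\cdot(m-\alpha)\ge\|\theta\|_\infty$, and hence

$$
c(\alpha)\ge c(m)\,e^{\theta\cdot(m-\alpha)}\ge c(m)\,e^{\|\theta\|_\infty}.
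$$

This proves the claim if $\theta\ne0$. If $\theta=0$, then $\alpha$ is a mode of $c$ while $m$ is not. □

### Proof of Proposition 1

*(a)* Apply Lemma 3 with the bounds (5) and Proposition 3(a), whose proofs below do not use Proposition 1. This gives (3). The number of integer vectors of $\ell_1$ norm at most $40k$ is at most $2^k\binom{41k}{k}\le(82e)^k<223^k$.

*(c)* List the rows of the first kind as indicators of $A_1,A_2,\dots$, in order of nondecreasing size. Let $g_t=\#\{s<t:A_s\subseteq A_t\}$, and let $g$ be the number of these sets contained in $C$.

Suppose that there are $n'$ remaining rows, and that row $t$ among them takes the values $w'_t$ on $C$ and $w''_t$ off $C$. Write $\prod_t(w'_tx+w''_t)=\sum_ab_ax^a$.

The number $W_\alpha\prod_i\alpha_i!$ is the total weight of the bijections from the rows to $n$ slots, of which $\alpha_i$ carry the label $i$. Placing the rows in order, as in the rook factorization of Goldman, Joichi and White (1975), gives

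$$
W_\alpha\prod_i\alpha_i!=a!\,(n'-a)!\,b_a\prod_t\big(\alpha(A_t)-g_t\big)^+,\qquad a=\alpha(C)-g.
$$

The right side is read as zero unless $0\le a\le n'$. By Newton's inequalities, $a!(n'-a)!b_a$ is log-concave with interval support. Therefore

$$
c_p(\alpha)=\prod_{A\in\mathcal L'}\phi_A(\alpha(A)),
$$

where $\mathcal L'$ is the laminar family formed by $\mathcal L$, $C$, $[k]$ and the singletons, and each $\phi_A$ is log-concave with interval support.

We finish with the exchange argument for laminar concave functions (Murota, 2003). Let $p\in\mathcal M_1(m)$ and $\alpha\ne m$. Regard $\alpha(A)-m(A)$ as a flow on the edge above $A$ in the tree $\mathcal L'$. Following the flow from one leaf to another gives $i\ne j$ such that, for $A\in\mathcal L'$,

- $\alpha(A)>m(A)$ if $A$ contains $i$ but not $j$;
- $\alpha(A)<m(A)$ if $A$ contains $j$ but not $i$.

Log-concavity of each factor yields

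$$
c_p(\alpha)c_p(m)\le c_p(\alpha-e_i+e_j)\,c_p(m+e_i-e_j)\le c_p(\alpha-e_i+e_j)\,c_p(m).
$$

Induction on $d(\alpha,m)$ gives $c_p(\alpha)\le c_p(m)$. □

### Proof of Proposition 2

Write $P_t$ for the law of $X_t$, $c$ for the law of $N$, and $\mu=\mathbb EN$. We compare $P_t$ with the law $Q_t$ of $X_t$ given $N=m$. Since $\sum_tP_t=\mu$ and $\sum_tQ_t=m$, it suffices to prove that

$$
S:=\frac12\sum_t\|P_t-Q_t\|_1\le10(k-1).
$$

We first reduce the problem to a convenient case.

**Step 0: reduction.** The distance to $\mu$ is convex, so it is enough to prove (5) when $m$ is a vertex of the convex hull of the modes. An arbitrarily small tilt makes such a vertex the unique mode. By continuity of the mean, we may assume that $m$ is the unique mode.

For each $j$, append three variables that equal $j$ surely. This shifts $m$ and $\mu$ equally. Then perturb all the laws slightly to make them positive, which keeps $m$ the mode. We may thus assume that $m_j\ge3$ and $P_{tj}>0$ for all $t,j$.

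**Step 1: one observation.** Fix $t$, and write $P_j,Q_j$ for $P_{tj},Q_{tj}$. Let $h$ be the law of the counts without $X_t$. It is positive and has a stable generating polynomial, and

$$
c(\alpha)=\sum_iP_i\,h(\alpha-e_i).
$$

Define

$$
O_{jl}(\alpha)=\frac{h(\alpha-e_j)}{h(\alpha-e_l)}=\frac1{O_{lj}(\alpha)}.
$$

For $j\ne l$ and every $i$, Lemma 2 with $\delta=\alpha-2e_j-e_l$ gives

$$
O_{jl}(\alpha+e_i-e_j)\le O_{jl}(\alpha), \tag{8}
$$

the case $i=j$ being trivial. Because $m\ge3$ coordinatewise, all the arguments used below are in range.

By (8) at $\alpha=m+e_l-e_i$, we have, for every $i$,

$$
h(m+e_l-e_j-e_i)=O_{jl}(m+e_l-e_i)\,h(m-e_i)\ge O_{jl}(m+e_l-e_j)\,h(m-e_i).
$$

Multiply by $P_i$ and sum over $i$. Since $m$ is a mode,

$$
O_{jl}(m+e_l-e_j)\le\frac{c(m+e_l-e_j)}{c(m)}\le1. \tag{9}
$$

Put $m^j=m+e_1-e_j$, so that $m^1=m$, and define

$$
\kappa_{jl}=\frac{O_{jl}(m^j)}{O_{jl}(m)},\qquad u_{jl}=\kappa_{jl}\kappa_{lj}=\frac{O_{jl}(m^j)}{O_{jl}(m^l)} .
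$$

By (8), $0<\kappa_{jl}\le1$. Also $\kappa_{jj}=1$ and $u_{jl}=u_{lj}$.

For $j\ne l$, the points $m^l$, $m^j$ and $m^j+e_l-e_j$ are consecutive on a line with direction $e_l-e_j$. By (S1), the values of $h$ along any line in this direction are the coefficients of a polynomial with negative zeros. The values of $O_{jl}$ are ratios of consecutive coefficients, so Lemma 1 gives

$$
2\,O_{jl}(m^j)\le O_{jl}(m^l)+O_{jl}(m^j+e_l-e_j).
$$

By (8) and (9), the last term is at most $O_{jl}(m+e_l-e_j)\le1$. Dividing by $O_{jl}(m^l)$, and using $O_{jl}(m)\le O_{jl}(m^l)$, we get

$$
2u_{jl}-1\le\frac1{O_{jl}(m)}.
$$

Set $z_j=P_j/Q_j=c(m)/h(m-e_j)$. Then $z_j/z_l=1/O_{jl}(m)$. Applying the last inequality to both orders of the pair gives

$$
\frac{|z_j-z_l|}{\max(z_j,z_l)}\le2(1-u_{jl}). \tag{10}
$$

**Step 2: summing over the observations.** This step is modeled on Foster's (1949) sum rule for effective resistances.

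Let $Q_{tj}(\alpha)=\Pr(X_t=j\mid N=\alpha)$. Then

$$
\frac1{Q_{tj}(\alpha)}=\sum_l\frac{P_l}{P_j\,O_{jl}(\alpha)},\qquad\frac{P_l}{P_j\,O_{jl}(m)}=\frac{Q_l}{Q_j}.
$$

By Jensen's inequality,

$$
Q_{tj}(m^j)=\frac{Q_j}{\sum_lQ_l/\kappa_{jl}}\le Q_j\sum_lQ_l\kappa_{jl}.
$$

Since $(1-\kappa_{jl})(1-\kappa_{lj})\ge0$, it follows that

$$
1-\sum_jQ_{tj}(m^j)\ge\sum_{j<l}Q_jQ_l(2-\kappa_{jl}-\kappa_{lj})\ge\sum_{j<l}Q_jQ_l(1-u_{jl}).
$$

Now $\sum_tQ_{tj}(m^j)$ is the $j$-th coordinate of $m^j$, and these coordinates add up to $n-(k-1)$. So the left side sums over $t$ to exactly $k-1$. With (10), we obtain

$$
\sum_tG_t\le2(k-1),\qquad G_t:=\sum_{j<l}Q_jQ_l\frac{|z_j-z_l|}{\max(z_j,z_l)}. \tag{11}
$$

**Step 3: an entropy bound.** So far only the neighbors of $m$ have been used. We now use that $m$ is a global mode, through a coupling in the spirit of Marton (1986).

Let $D$ denote Kullback–Leibler divergence, and put $\mathcal D=\sum_tD(Q_t\|P_t)$. Let $\Pi$ be the law of $(X_1,\dots,X_n)$ given $N=m$. Its marginals are the $Q_t$, so

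$$
-\log c(m)=D\big(\Pi\,\|\textstyle\bigotimes_tP_t\big)=D\big(\Pi\,\|\bigotimes_tQ_t\big)+\mathcal D .
$$

For each $t$, a maximal coupling gives a Markov kernel that carries $Q_t$ to $P_t$. It changes a $Q_t$-distributed input with probability $\frac12\|P_t-Q_t\|_1$.

Apply these kernels independently to the coordinates of a sample from $\Pi$. Let $N'$ be the counts of the result, and let $\nu$ be their law. The expected number of changes is $S$, so $\mathbb E\|N'-m\|_1\le2S$.

The same operation, applied to $\bigotimes_tQ_t$, produces counts with law $c$. By data processing,

$$
D(\nu\|c)\le D\big(\Pi\,\|\textstyle\bigotimes_tQ_t\big)=-\log c(m)-\mathcal D .
$$

On the other hand, $c(\alpha)\le c(m)$ for all $\alpha$. Hence $D(\nu\|c)\ge-H(\nu)-\log c(m)$, where $H$ is the entropy. We conclude that $\mathcal D\le H(\nu)$.

The vector $N'-m$ is determined by its first $k-1$ coordinates. Compare their law with the pmf on $\mathbb Z^{k-1}$ proportional to $e^{-\|v\|_1/20}$. Since $\sum_{a\in\mathbb Z}e^{-|a|/20}=\coth(1/40)\le41$, Gibbs' inequality gives

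$$
\mathcal D\le H(\nu)\le\frac S{10}+(k-1)\log41. \tag{12}
$$

**Step 4: combining the bounds.** Let $\psi(x)=x-1-\log x\ge0$ and $\beta=\frac43\log4$. The function $\frac43\psi(x)-x+\beta$ has minimum zero, attained at $x=4$. So, for $x\ge y>0$,

$$
(x-y)(1-\beta/x)\le(x-\beta)^+\le\tfrac43\big(\psi(x)+\psi(y)\big).
$$

For fixed $t$, we have $\sum_jQ_jz_j=1$ and $\sum_jQ_j\psi(z_j)=D(Q_t\|P_t)$. Therefore

$$
\tfrac12\|P_t-Q_t\|_1=\tfrac12\sum_jQ_j|z_j-1|\le\sum_{j<l}Q_jQ_l|z_j-z_l|\le\beta G_t+\tfrac43D(Q_t\|P_t).
$$

Sum over $t$ and use (11) and (12):

$$
S\le\tfrac2{15}S+\tfrac43(k-1)\log656 .
$$

Since $\log656<6.5$, this gives $S<10(k-1)$ and proves (5).

**Step 5: bounded weights.** Let $A=\{i:p_i>q_i\}$ and $\tau=\frac12\|p-q\|_1$. For fixed $t$, let $U$ and $V$ be the sums of $w_{ti}p_i$ over $A$ and over its complement. Define $U'$ and $V'$ in the same way from $q$. Then $U-U'\ge\tau$, $V'-V\ge\tau$ and $U+V\le K$, so

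$$
\frac U{U+V}-\frac{U'}{U'+V'}=\frac{(U-U')V'+U'(V'-V)}{(U+V)(U'+V')}\ge\frac\tau K .
$$

Summing over $t$ gives

$$
\|\mu(p)-\mu(q)\|_1\ge\frac nK\|p-q\|_1. \tag{13}
$$

Together with (5), this proves (6) and the diameter bound. Finally, if the sample is generated by $q$, then $\|N-\mu(q)\|_1/n\to0$ almost surely, by the strong law for bounded independent variables. □

### Proof of Proposition 3

We eliminate one coordinate at a time, as Gurvits (2008) does for coefficient bounds. The next lemma controls each elimination. It is related to the stochastic covering property of Pemantle and Peres (2014), and its first part is Darroch's rule.

**Lemma 4.** *Let $N$ have a strongly Rayleigh law on count vectors, with mean $\mu$. Fix $j$, put $f_a=\Pr(N_j=a)$, and suppose that $f_a>0$.*

*(i) If $f_{a+1}\le f_a$, then $\mu_j\le a+1$.*

*(ii) For every set $B$ not containing $j$,*

$$
-\max(1,a-\mu_j)\le\mathbb E[N(B)\mid N_j=a]-\mu(B)\le\max(1,\mu_j-a).
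$$

*Proof.* By (S1),

$$
f(x)=\mathbb Ex^{N_j}=x^{a_0}\prod_s(1-\pi_s+\pi_sx),\qquad0<\pi_s<1.
$$

So $N_j$ has the law of $a_0+\sum_s\xi_s$, where the $\xi_s$ are independent Bernoulli variables with means $\pi_s$. Let $\pi_s(a)$ be the conditional mean of $\xi_s$ given that this sum is $a$. Let $\eta^s$ be the law of the sum without $\xi_s$, which is log-concave with interval support. We have

$$
f_a=(1-\pi_s)\eta^s_a+\pi_s\eta^s_{a-1},\qquad\pi_s(a)=\frac{\pi_s\eta^s_{a-1}}{f_a},\qquad\sum_s\pi_s(a)=a-a_0 .
$$

Thus $\pi_s(a)-\pi_s$ has the sign of $\eta^s_{a-1}-\eta^s_a$. By log-concavity, $\pi_s(a)$ is nondecreasing in $a$.

We claim that

$$
0<f_{a+1}\le f_a\quad\Longrightarrow\quad\pi_s\le\pi_s(a+1)\ \text{ for all }s. \tag{14}
$$

Otherwise $\eta^s_a<\eta^s_{a+1}$ for some $s$. Then $\eta^s_{a-1}\le\eta^s_a$, and so $f_a<f_{a+1}$, a contradiction. Summing (14) over $s$ proves (i) when $f_{a+1}>0$. When $f_{a+1}=0$, we have $\mu_j\le a$.

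Next we show that

$$
\sum_s\big(\pi_s-\pi_s(a)\big)^+\le\max(1,\mu_j-a). \tag{15}
$$

If $\pi_s(a)\le\pi_s$ for all $s$, the sum equals $\mu_j-a$. Otherwise $\eta^s_{a-1}>\eta^s_a$ for some $s$, which forces $\eta^s_a\ge\eta^s_{a+1}$ and $f_{a+1}\le f_a$. If $f_{a+1}=0$, all the $\pi_s(a)$ equal one and the sum vanishes. If $f_{a+1}>0$, then by (14) and monotonicity the sum is at most $\sum_s(\pi_s(a+1)-\pi_s(a))=1$.

Replacing each $\xi_s$ by $1-\xi_s$ in (15) gives

$$
\sum_s\big(\pi_s(a)-\pi_s\big)^+\le\max(1,a-\mu_j). \tag{16}
$$

Now let $f_B(x)=\mathbb E[N(B)x^{N_j}]$. Define $f_{B'}$ in the same way for $B'=[k]\setminus(B\cup\{j\})$. Apply (S2) to $\mathbb E[x^{N_j}y^{N(B)}]$ at $y_0=1$, and likewise for $B'$. It shows that $f_B/f$ and $f_{B'}/f$ have simple poles with nonnegative residues. Their sum is

$$
n-\frac{xf'(x)}{f(x)}=n-\deg f+\sum_s\frac{1-\pi_s}{1-\pi_s+\pi_sx}.
$$

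Comparing residues, we find $\omega_s\in[0,1]$ such that

$$
\frac{f_B(x)}{f(x)}=\text{const}+\sum_s\omega_s\frac{1-\pi_s}{1-\pi_s+\pi_sx}.
$$

Multiply by $f$ and extract the coefficient of $x^a$, then compare with the value at $x=1$. The result is

$$
\mathbb E[N(B)\mid N_j=a]-\mu(B)=\sum_s\omega_s\big(\pi_s-\pi_s(a)\big).
$$

Part (ii) follows from (15) and (16). □

We prove (7) by induction on $k$. Let $B=[k]\setminus A$ and

$$
T=\mu(A)-m(A)=m(B)-\mu(B).
$$

The case $k=2$ is Lemma 4(i). For $k\ge3$, conditioning on $N_j=m_j$ gives a strongly Rayleigh law on the other $k-1$ coordinates, by (S1). It inherits the hypothesis for the pairs that do not involve $j$.

If $|A|\ge2$, choose $j\in A$ with $\mu_j-m_j\le T/|A|$. The induction hypothesis gives

$$
m(B)-\mathbb E[N(B)\mid N_j=m_j]\le(|A|-1)|B|.
$$

By Lemma 4(ii),

$$
T\le(|A|-1)|B|+\max(1,T/|A|).
$$

Whichever term attains the maximum, it follows that $T\le|A||B|$.

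If $|A|=1$, then $|B|\ge2$. Choose $j\in B$ with $m_j-\mu_j\le T/|B|$. The induction hypothesis and the lower bound in Lemma 4(ii), applied to the set $A$, give

$$
T\le|B|-1+\max(1,T/|B|).
$$

Hence $T\le|B|$, and (7) is proved.

The $\ell_1$ bound follows from $\|\mu-m\|_1=2\max_A(\mu(A)-m(A))$. Part (b) follows from this bound and Lemma 3. □

### Proof of Corollary 4

Choose $i$ with $m_i\ge1$, and let $p_j$ be proportional to $1/W_{m-e_i+e_j}$. For $j\ne l$ and $m_l\ge1$, the inequality $c_p(m+e_j-e_l)\le c_p(m)$ reads

$$
W_{m+e_j-e_l}\,W_{m-e_i+e_l}\le W_m\,W_{m-e_i+e_j}.
$$

This is an equality if $l=i$. Otherwise it is Lemma 2 with $\delta=m-e_i-e_l$. So $p\in\mathcal M_1(m)$. The bound follows from Proposition 3(a) and (13). □

## References

Anari, N. and Vuong, T.-D. (2021). From sampling to optimization on discrete domains with applications to determinant maximization. arXiv:2102.05347.

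Bapat, R.B. (1988). Multinomial probabilities, permanents and a conjecture of Karlin and Rinott. *Proceedings of the American Mathematical Society*, **102**, 467–472.

Bathija, A., Rohatgi, P. and Soskin, D. (2026). Bounded ratios for Lorentzian polynomials. arXiv:2609.05341.

Borcea, J., Brändén, P. and Liggett, T.M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, **22**, 521–567.

Darroch, J.N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, **35**, 1317–1321.

Elezović, N. (2026). Multinomial probabilities near the mode: integer modes and the complete local expansion. arXiv:2609.20229.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley.

Finucan, H.M. (1964). The mode of a multinomial distribution. *Biometrika*, **51**, 513–517.

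Fisk, S. (2006). Polynomials, roots, and interlacing. arXiv:math/0612833.

Foster, R.M. (1949). The average impedance of an electrical network. In *Reissner Anniversary Volume*, 333–340. J.W. Edwards.

Goldman, J.R., Joichi, J.T. and White, D.E. (1975). Rook theory I: rook equivalence of Ferrers boards. *Proceedings of the American Mathematical Society*, **52**, 485–492.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electronic Journal of Combinatorics*, **15**, R66.

Hillion, E. and Johnson, O. (2016). Discrete versions of the transport equation and the Shepp–Olkin conjecture. *Annals of Probability*, **44**, 276–306.

Jedynak, B.M. and Khudanpur, S. (2005). Maximum likelihood set for estimating a probability mass function. *Neural Computation*, **17**, 1508–1530.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, **32**, 445–446.

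Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing*, **23**, 140–160.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, **77**, 279–303.

Speyer, D.E. (2005). Horn's problem, Vinnikov curves, and the hive cone. *Duke Mathematical Journal*, **127**, 395–427.

Vardi, Y. (1985). Empirical distributions in selection bias models. *Annals of Statistics*, **13**, 178–203.

Wagner, D.G. (2011). Multivariate stable polynomials: theory and applications. *Bulletin of the American Mathematical Society*, **48**, 53–84.
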